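\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[The exact posterior for the stochastic shortest path problem]{The exact posterior for the stochastic shortest path problem: ties, loops and the complexity of sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a stochastic shortest path problem with deterministic rewards, Bellman's equations confine the posterior of the optimal action-value function to a lower-dimensional set. Ho, Singh and Guo gave a density for this posterior. Their formula requires a Jacobian of full rank, discards the points at which actions are tied, and is not accompanied by a sampler. For all linear parametrisations we find the posterior at every attainable reward vector, with no rank or differentiability condition. We prove that the posterior with a Gaussian relaxation of tolerance $\epsilon$ converges to it at the optimal rate $\epsilon$. For tabular models we obtain its dimension and an explicit global chart. We then determine how hard it is to sample. Take a centred Gaussian prior of variance $\sigma^2$, deterministic or acyclic transitions, and $n$ observed state-action pairs whose values the data show to be at least $-\eta$. The unrelaxed posterior can be sampled in polynomial time if $\eta=O(\sigma\sqrt{\log n/n})$, whereas sampling is NP-hard for $\eta=\sigma n^{-1/2+\gamma}$, for every $\gamma>0$. With stochastic cycles it is NP-hard even for $\eta=0$.
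\end{abstract}

\maketitle

\section{Introduction}

An agent that learns while it acts must weigh the decisions that look best now against those that would teach it something. Thompson sampling does this by drawing one hypothesis from the posterior and acting as though it were true \cite{strens}. The method is only as good as the posterior it uses, and it can only be run if that posterior can be sampled.

Ho, Singh and Guo \cite{hsg} built such a posterior for the stochastic shortest path (SSP) problem, an undiscounted Markov decision process (MDP) that stops at a goal state. They place a prior $p^\Theta$ on a parameter $\theta\in\R^d$ of the optimal action-value function $Q^*$. Observing $n$ deterministic rewards then imposes $n$ of the Bellman optimality equations (BOEs), written $G(\theta)=r$. Their main result \cite[Theorems 2 and 3]{hsg} expresses the posterior as
\begin{equation}\label{eq:old}
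P'(\mathrm d\theta)\propto \frac{p^\Theta(\theta)}{JG(\theta)}\,\mathbf 1\{G(\theta)=r,\ DG(\theta)\text{ exists}\}\,\cH^{d-n}(\mathrm d\theta).
\end{equation}
It assumes that $JG>0$ at the differentiable solutions and that the total mass is positive and finite. They verify $JG>0$ for tabular models under the classical SSP assumptions. Two questions remain: what the posterior is for the rewards actually observed, and whether it can be sampled.

\textbf{Modelling.} Equation \eqref{eq:old} is one version of a conditional distribution, so it is justified only for almost every $r$. Designed rewards are seldom generic. If two routes have equal reward, $G$ can be non-differentiable on a large part of the solution set, and \eqref{eq:old} deletes that part. If some cycle has zero reward, the rank condition can fail altogether.

For every linear parametrisation and every attainable $r$, we show that the relaxed posteriors converge, at the optimal rate, to an explicit measure (Theorem \ref{thm:main}). The factor $1/JG$ is replaced by an integral of the directional derivative of $G$, and $d-n$ by the true dimension of the solution set. Even under the hypotheses of \eqref{eq:old}, the total variation distance between this limit and \eqref{eq:old} can be arbitrarily close to one. For tabular models we compute the dimension, show when improper policies take all the mass, and obtain an ordinary Lebesgue density for the values of the untried actions (Theorem \ref{thm:tabular}).

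\textbf{Inference.} In \cite{hsg} only the relaxed posterior is sampled. This is done either through a sum over exponentially many policies, or by Hamiltonian Monte Carlo, which is reported to struggle at small tolerances. Better samplers are left as an open direction. We give a sampler for the unrelaxed posterior, with a non-asymptotic cost bound, and prove that neither of the two potentially exponential factors in that bound can be removed unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:sampling}). For deterministic transitions, the upper and lower bounds meet at the same exponent. On the Deep Sea benchmark, a small shift of the prior mean makes the cost polynomial in the depth.

To our knowledge these results are new; their antecedents are discussed in Section \ref{sec:related}. Section \ref{sec:prelim} recalls the SSP problem and Section \ref{sec:model} the Bayesian model. Section \ref{sec:theory} states the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:discussion} discusses their limitations. Proofs are in Appendix \ref{apd}.

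\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm or the size of a set, $\cH^m$ for Hausdorff measure, and $x^\pm=\max(\pm x,0)$. Maxima and inequalities between vectors are taken componentwise. The standard Gaussian density on $\R^n$ is $K$. For a map $G$, let $JG=\sqrt{\det(DG\,DG^\top)}$ and $G'(\theta;v)=\lim_{t\downarrow0}(G(\theta+tv)-G(\theta))/t$. Lebesgue measure on a zero-dimensional space is the unit point mass.

\section{Preliminaries}\label{sec:prelim}

\subsection{Introduction to MDPs}
An MDP $\cM$ has a finite state space $\mathcal S$, finite action sets $\mathcal A_s$, transition probabilities $p^S(\cdot|s,a)$ and deterministic rewards $r_{s,a}$. A \emph{policy} $\mu$ is always deterministic and stationary. Its expected total reward is $V^\mu(s)$ from the state $s$, and $Q^\mu(s,a)$ if the first action is $a$.

\begin{assumption}\label{ass:goal}
There is no discounting. A goal state $s^g$ has a single action $a^g$, which pays nothing and returns to $s^g$.
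\end{assumption}

A policy is \emph{proper} if it reaches $s^g$ almost surely from every state.

\subsection{Uniqueness of solutions to Bellman optimality equations}

\begin{assumption}\label{ass:ssp}
Some policy is proper, and each improper policy $\mu$ has $V^\mu(s)=-\infty$ for some $s$.
\end{assumption}

\begin{theorem}[{\cite{bt}; see \cite[Corollary 1]{hsg} for this form}]\label{thm:bt}
Under Assumptions \ref{ass:goal} and \ref{ass:ssp}, the equations
\[
Q(s,a)=r_{s,a}+\sum_{s'}p^S(s'|s,a)\max_{a'}Q(s',a'),\qquad Q(s^g,a^g)=0,
\]
have the unique solution $Q^*=\max_{\mu\text{ proper}}Q^\mu$. A policy is optimal exactly when it is greedy for $Q^*$.
\end{theorem}

\section{Bayesian modelling of the optimal action-value function}\label{sec:model}

We use the model of \cite{ghs,hsg}. Let $Q_\theta$, $\theta\in\R^d$, parametrise $Q^*$, with $Q_\theta(s^g,a^g)=0$, and put $V_\theta(s)=\max_aQ_\theta(s,a)$. The data consist of distinct non-goal pairs $\cD=\{(s_i,a_i)\}_{i=1}^n$, called \emph{observed}, and their rewards $r\in\R^n$. Transition probabilities are taken to be known at the observed pairs. Define
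\[
G(\theta)_i=Q_\theta(s_i,a_i)-\sum_{s}p^S(s|s_i,a_i)V_\theta(s),\qquad \cO=\{\theta:G(\theta)=r\}.
\]
The relaxed posterior with tolerance $\epsilon>0$ is
\[
\hat p_\epsilon(\theta)\propto p^\Theta(\theta)\,K\big((G(\theta)-r)/\epsilon\big).
\]

\subsection{Posterior sampling for exploration}
Before each episode the agent draws $\theta$ and adopts its greedy policy $\mu$. Let $P_\epsilon$ be the joint law of $(\mu,\theta)$ under $\hat p_\epsilon$. We study the pair because ties can have positive probability in the limit $\epsilon\to0$, and then $\theta$ no longer determines $\mu$.

\subsection{Related works}\label{sec:related}
Equation \eqref{eq:old} rests on the co-area construction of \cite{dhs}. Small-noise limits on smooth manifolds go back to \cite{hwang}. For quantitative versions and recent applications, under smoothness and non-degeneracy conditions, see \cite{dbd,hrs,xu}. Those conditions fail in the cases of interest here.

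The fixed-point set of an undiscounted Bellman operator has dimension equal to the number of its critical classes. This is due to Romanovsky and to Schweitzer and Federgruen \cite{sf}; see Akian and Gaubert \cite{ag}. Our dimension count is a version of this fact with free terminal rewards, and we include a proof. The change of variables between rewards and action values, with its determinant, is used for discounted inverse reinforcement learning in \cite{bajgar}.

Covering problems are known to arise when conditioning max-linear models \cite{ws} and in max-plus regression \cite{hook}. Our first hardness proof uses a related mechanism. A sequential Monte Carlo sampler for $\hat p_\epsilon$ is proposed in \cite{ghs}. Our sampler calls the log-concave sampling algorithms of \cite{lv,kv} as a subroutine.

\section{Theoretical results}\label{sec:theory}

We first identify the posterior for general parametrisations. We then make it explicit for tabular models, and use the explicit form to study sampling.

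\subsection{Hausdorff characterisation of the posterior for every reward vector}

\begin{assumption}\label{ass:lin}
$Q_\theta(s,a)=\phi(s,a)^\top\theta$, where distinct actions at the same state have distinct feature vectors. The prior density is positive and continuously differentiable, and $p^\Theta(\theta)+|\nabla p^\Theta(\theta)|=O((1+|\theta|)^{-d-2})$.
\end{assumption}

Let $C_\mu$ be the closed polyhedral cone of parameters for which $\mu$ is greedy. We keep only those policies for which $C_\mu$ has an interior point. These cones cover $\R^d$ and overlap in null sets. On $C_\mu$ we have $G(\theta)=B_\mu\theta$ for a matrix $B_\mu$, so $\cO$ is the union of the polyhedra $\cO_\mu=\cO\cap C_\mu$. Let $m$ be their largest dimension.

If $\cO_\mu\ne\emptyset$, let $Y_\mu$ be the linear space normal to its affine hull. Take any $x$ in its relative interior, and define
\begin{equation}\label{eq:w}
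T_\mu=\{v\in Y_\mu:x+tv\in C_\mu\text{ for small }t>0\},\qquad w_\mu=\int_{T_\mu}K(B_\mu v)\dd v.
\end{equation}
Set $w_\mu=0$ if $\cO_\mu=\emptyset$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:goal} and \ref{ass:lin} hold, and let $r$ be any vector with $\cO\neq\emptyset$.
\begin{enumerate}
\item[(i)] There is a constant $Z\in(0,\infty)$ for which
\[
P_0(\{\mu\}\times E)=\frac{w_\mu}{Z}\int_{E\cap\cO_\mu}p^\Theta\dd\cH^m
\]
is a probability measure. Its $\theta$-marginal has density $p^\Theta W/Z$ with respect to $\cH^m$ on $\cO$, where
\begin{equation}\label{eq:W}
W(\theta)=\int_{Y_\theta}K\big(G'(\theta;v)\big)\dd v
\end{equation}
and $Y_\theta$ is the normal space to $\cO$ at $\theta$, defined $\cH^m$-almost everywhere.
\item[(ii)] As $\epsilon\to0$, the $\mu$-marginals of $P_\epsilon$ and $P_0$ are $O(\epsilon)$ apart in total variation. Their $\theta$-marginals are $O(\epsilon)$ apart in $1$-Wasserstein distance, and this order is exact whenever $m<d$.
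\item[(iii)] As $r$ ranges over $G(\R^d)$, the $\theta$-marginals of $P_0$ form a regular conditional distribution of $\theta$ given $G(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:main}.\end{proof}

We call $P_0$ the \emph{exact posterior}. If $m=d-n$ and $DG(\theta)$ exists and has rank $n$, a linear change of variables gives $W(\theta)=1/JG(\theta)$. Thus \eqref{eq:W} agrees with \eqref{eq:old} at regular points, and supplies the missing weight elsewhere.

The same formula holds for non-linear parametrisations, such as ReLU networks, when the residual controls the distance to $\cO$.

\begin{proposition}\label{prop:nonlinear}
Let $G$ be locally Lipschitz and semialgebraic, and let $m=\dim\cO$. Let $p^\Theta$ be continuous with compact support and $\int_\cO p^\Theta\dd\cH^m>0$. Suppose that $|G(\theta)-r|\ge\beta\dist(\theta,\cO)$ on a neighbourhood of the support, for some $\beta>0$. Then $\hat p_\epsilon$ converges weakly to the probability measure on $\cO$ proportional to $p^\Theta W\dd\cH^m$.
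\end{proposition}
\begin{proof}See Appendix \ref{apd:nonlinear}.\end{proof}

\subsection{Posterior characterisation for tabular models}

A model is \emph{tabular} if $\theta$ has one coordinate $\theta_{s,a}=Q_\theta(s,a)$ for each non-goal pair. We list the observed coordinates first and denote the others by $z\in\R^{d-n}$. Then
\[
B_\mu=[\,I-P_\mu,\ -E_\mu\,],
\]
where the entry of $[P_\mu,E_\mu]$ in row $i$ and column $(s,a)$ is $p^S(s|s_i,a_i)\mathbf 1\{\mu(s)=a\}$.

\begin{definition}
A \emph{loop} of $\mu$ is a recurrent class of non-goal states $s$ on which all pairs $(s,\mu(s))$ are observed. We identify it with its stationary distribution $q\in\R^n$ over those pairs. It is \emph{critical} if its average reward $q^\top r$ is zero. Merging the critical loops of all policies whenever they share a state gives disjoint sets of states $\Gamma_1,\dots,\Gamma_c$, the \emph{critical classes}.
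\end{definition}

Define the polyhedral cone
\[
\cR=\{y\in\R^n:q^\top y\le0\text{ for every loop }q\}.
\]
Its interior is given by the strict inequalities and contains $(-1,\dots,-1)$.

Let $\cM(y,z)$ be the MDP in which the observed pairs keep their transitions and pay $y$, while the unobserved pairs move to $s^g$ and pay $z$. These transitions were used in the proof of \cite[Theorem 3]{hsg}. A policy is proper in $\cM(y,z)$ exactly when it is loop-free, or equivalently when $P_\mu$ has spectral radius below one. Put
\begin{equation}\label{eq:h}
h(y,z)=\max_{\mu\text{ loop-free}}(I-P_\mu)^{-1}(y+E_\mu z),\qquad h(z)=h(r,z).
\end{equation}

Ties are resolved as follows. Draw $\xi\sim K$, and restrict $\cM(\xi,0)$ to the actions that are greedy for $(h(z),z)$. Let $\omega(\mu|z)$ be the probability that $\mu$ is an optimal policy of this restricted problem.

\begin{theorem}\label{thm:tabular}
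Let the model be tabular, let Assumptions \ref{ass:goal} and \ref{ass:lin} hold, and suppose that a proper policy exists.
\begin{enumerate}
\item[(i)] $\cO\ne\emptyset$ if and only if $r\in\cR$, and then $m=d-n+c$. Assumption \ref{ass:ssp} implies $r\in\Int\cR$.
\item[(ii)] If $r\in\Int\cR$, then $\cO=\{(h(z),z):z\in\R^{d-n}\}$, and every policy that is greedy at a point of $\cO$ is loop-free. Under $P_0$, the pair $(\mu,z)$ has density proportional to
\begin{equation}\label{eq:chart}
\frac{p^\Theta(h(z),z)\;\omega(\mu|z)}{\det(I-P_\mu)},\qquad \mu\text{ loop-free},
\end{equation}
and $\sum_\mu\omega(\mu|z)=1$ for almost every $z$.
\item[(iii)] If $r\in\partial\cR$, then $P_0$-almost surely $\mu$ has a loop, and so is improper. If $r\in\Int\cR$ and at least one loop exists, then
\[
\lim_{\epsilon\to0}\epsilon^2\log P_\epsilon(\mu\text{ has a loop})=-\frac{\Delta^2}{2},\qquad \Delta=\min_{\text{loops }q}\frac{|q^\top r|}{|q|}.
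\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:tabular}.\end{proof}

The boundary case is not negligible. If $\mu$ has a loop, then $G$ maps $C_\mu$ into $\partial\cR$ and $JG=0$ in the interior of $C_\mu$. The hypotheses of \eqref{eq:old} therefore fail with positive prior probability.

\begin{remark}\label{rem:det}
For loop-free $\mu$, the identity $-\log\det(I-P_\mu)=\sum_{k\ge1}\operatorname{tr}(P_\mu^k)/k$ shows that the determinant lies in $(0,1]$. If the observed transitions are deterministic or form an acyclic graph, $P_\mu$ is nilpotent and the determinant is one. The density of $z$ is then proportional to $p^\Theta(h(z),z)$, whether or not there are ties.
\end{remark}

\subsection{The complexity of sampling the exact posterior}

Let the model be tabular with prior $\mathcal N(0,\sigma^2I)$, as in \cite{hsg}. Suppose that a proper policy exists and that $r\in\Int\cR$. Put $\bar h=\max_ih_i(0)^+$, and let $\eta\ge0$ and $\kappa\ge1$ be given bounds such that
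\[
h_i(z)\ge-\eta\quad\text{for all }i,z,\qquad \det(I-P_\mu)\ge1/\kappa\quad\text{for all loop-free }\mu.
\]
These bounds are easy to read off when transitions are deterministic and episodes end at the goal. Then $\kappa=1$. Moreover, iterating the BOEs shows that $h_i(z)$ is at least the reward collected from $(s_i,a_i)$ onwards in any such episode.

Although $\cO$ need not be convex, each $h_i$ is a convex function. Hence
\begin{equation}\label{eq:F}
F(z)=\frac{|z|^2+|h(z)^+|^2}{2\sigma^2}
\end{equation}
is strongly convex. Our sampler repeats the following steps until it accepts.
\begin{enumerate}
\item Draw $z$ from the log-concave density proportional to $e^{-F}$.
\item Draw $\mu\sim\omega(\cdot|z)$ by solving one SSP problem with Gaussian rewards.
\item Accept $\mu$ and $\theta=(h(z),z)$ with probability
\[
\frac{\exp\big(-|h(z)^-|^2/(2\sigma^2)\big)}{\kappa\det(I-P_\mu)}.
\]
\end{enumerate}
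We count real arithmetic operations, elementary random draws, and solutions of SSP problems with at most $d$ non-goal pairs. Each such problem is a linear programme.

\begin{theorem}\label{thm:sampling}
\begin{enumerate}
\item[(i)] Let $\Lambda=\kappa\exp(n\eta^2/(2\sigma^2))$. For every $\delta\in(0,1)$, one can sample $P_0$ to within $\delta$ in total variation at expected cost
\[
\Lambda\cdot\operatorname{poly}\big(d,\ \bar h/\sigma,\ \log(\Lambda/\delta)\big).
\]
In particular, the cost is polynomial for deterministic or acyclic transitions when $\eta=O(\sigma\sqrt{\log n/n})$.
\item[(ii)] Fix $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm samples the $\mu$-marginal of $P_0$ to within $1/2$ in total variation on all instances with $\sigma=\kappa=1$, $\bar h=0$ and $\eta\le n^{-1/2+\gamma}$. This holds even for deterministic MDPs with at most two actions per state and at most three steps per episode.
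\item[(iii)] The same conclusion holds for instances with $\sigma=1$, $\bar h\le1$, $\eta=0$ and unrestricted $\kappa$, even if every policy is proper and each state has at most two actions.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:sampling}.\end{proof}

The data sets in (ii) and (iii) can be collected from episodes that end at the goal, with varying initial states.

\section{Illustrations}\label{sec:examples}

\begin{example}[Ties]
A state $s$ has three actions, all leading to $s^g$. Two have been tried and both pay $R\ge0$. The third has the unknown value $z$. A second state has one action, also observed, which pays $-R$ and leads to $s$. Under a standard Gaussian prior, Remark \ref{rem:det} gives $z$ a density proportional to
\[
\exp\big(-z^2/2-((z-R)^+)^2/2\big).
\]
The untried action is optimal with probability $\sqrt2-1$ when $R=0$, and this probability tends to zero as $R\to\infty$.

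All hypotheses of \eqref{eq:old} hold here. However, $G$ is differentiable on $\cO$ only where $z>R$, so \eqref{eq:old} selects the untried action with probability one for every $R$. This does not contradict \cite{hsg}, since tied rewards form a null set. It shows that their version of the posterior is not the one approximated by the relaxation.
\end{example}

\begin{example}[Loops]
In \cite[Example 1]{hsg}, one action stays in place and pays $r^1$, and the other reaches the goal and pays $-1$. With both observed, $G(\theta)=(\theta_1-\max(\theta_1,\theta_2),\theta_2)$. For $r^1=-1$ we have $\Delta=1$, so the improper policy has relaxed probability $\exp(-(1+o(1))/(2\epsilon^2))$. For $r^1=0$ we have $c=1$. Although $d=n$, the posterior is then spread over the half-line $\theta_1\ge\theta_2=-1$, and it always selects the improper policy.
\end{example}

\begin{example}[Deep Sea]
In the deterministic Deep Sea experiments of \cite{hsg}, $\sigma=10$ and every part of an episode has total reward in $[-0.15,1.15]$. Hence $\Lambda\le\exp(1.125\times10^{-4}n)$, which is less than $2$ for $n\le6000$.

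If every coordinate has prior mean $b$, we may subtract $b$ from $\theta$ and replace $r_i$ by $r_i-b\,p^S(s^g|s_i,a_i)$. This lowers all values by $b$. Taking $b=-0.15$ gives $\Lambda=1$, so the exact posterior can be sampled at a cost polynomial in the depth after any number of episodes.
\end{example}

\section{Discussion and conclusion}\label{sec:discussion}

For linear models, the relaxation selects a posterior at every attainable reward vector, including those with ties and zero-reward cycles. For tabular models under the classical SSP assumptions, the values of the untried actions are global coordinates for this posterior. These coordinates reveal two obstacles to sampling: values below the prior mean, and the determinant created by stochastic cycles. Sampling is tractable when both are controlled, and either one alone makes it NP-hard.

Theorem \ref{thm:main} assumes more about the parametrisation and the prior than the almost-everywhere formula \eqref{eq:old}, and its constants depend on the instance. For non-linear models we require an error bound and give no rate. The hardness results concern the worst case, and we have not studied the sampler's practical speed. Finally, a stochastic transition into an unvisited state leaves $h$ unbounded below, and Theorem \ref{thm:sampling}(i) then does not apply.

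\appendix
\section{Proofs}\label{apd}

\subsection{Theorem \ref{thm:main}}\label{apd:main}

We begin with a Laplace estimate on a single cone.

\begin{lemma}\label{lem:cone}
Let $\cO_\mu\neq\emptyset$ have dimension $k$. Then $0<w_\mu<\infty$. If $|g|$ and the local Lipschitz constant of $g$ are at most $(1+|\theta|)^{-d-1}$, then, uniformly in $g$,
\[
\epsilon^{k-d}\int_{C_\mu}g(\theta)K\Big(\frac{B_\mu\theta-r}{\epsilon}\Big)\dd\theta=w_\mu\int_{\cO_\mu}g\dd\cH^k+O(\epsilon).
\]
\end{lemma}

\begin{proof}
Write $C_\mu=\{\theta:a_j^\top\theta\ge0\text{ for all }j\}$. Let $A$ be the affine hull of $\cO_\mu$, and note that $B_\mu x=r$ on $A$. Let $J$ index the constraints that vanish on $A$. The others are strict on the relative interior of $\cO_\mu$, so
\begin{equation}\label{eq:T}
T_\mu=\{v\in Y_\mu:a_j^\top v\ge0\text{ for }j\in J\}.
\end{equation}
Since $C_\mu\subseteq A+T_\mu$ has an interior point, $w_\mu>0$.

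Suppose that $v\in T_\mu$ and $B_\mu v=0$. For $x$ as in \eqref{eq:w} and small $t>0$, the point $x+tv$ lies in $\cO_\mu$. Thus $v$ is both parallel and normal to $A$, so $v=0$. By compactness, $|B_\mu v|\ge\beta|v|$ on $T_\mu$ for some $\beta>0$. Hence $(1+|v|)K(B_\mu v)$ is integrable on $T_\mu$.

Substitute $\theta=x+\epsilon v$, with $x\in A$ and $v\in Y_\mu$. The left side of the claim becomes
\begin{equation}\label{eq:scaled}
\int_{T_\mu}K(B_\mu v)\,I(\epsilon v)\dd v,
\end{equation}
where
\[
I(u)=\int_Ag(x+u)\,\mathbf 1\{a_j^\top(x+u)\ge0\text{ for }j\notin J\}\dd x.
\]
As $I(0)=\int_{\cO_\mu}g\dd\cH^k$, it is enough to show that $|I(u)-I(0)|=O(|u|)$ uniformly in $u$.

The integrals of $(1+|\theta|)^{-d-1}$ over the translates of $A$ are uniformly bounded. Replacing $g(x+u)$ by $g(x)$ therefore costs $O(|u|)$. The indicator changes only where $|a_j^\top x|\le|a_j||u|$ for some $j\notin J$. If $a_j^\top x$ is non-constant on $A$, this set is a slab of width $O(|u|)$, and the integral of $|g|$ over it is $O(|u|)$. Otherwise $a_j^\top x$ is a positive constant. The set is then empty unless $|u|$ exceeds a fixed positive number, and the same bound holds.
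\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:cone} and the assumptions on $p^\Theta$ give $0<Z<\infty$. For $\cH^m$-almost every $\theta\in\cO$, the polyhedra $\cO_\mu$ containing $\theta$ have dimension $m$, contain $\theta$ in their relative interiors, and share one affine hull $A$. Near such a point, each corresponding cone $C_\mu$ coincides with $A+T_\mu$. The sets $T_\mu$ therefore cover $Y_\theta$ and overlap in null sets. Since $G'(\theta;v)=B_\mu v$ on $T_\mu$, their weights $w_\mu$ add up to $W(\theta)$.

(ii) Let each $f(\mu,\cdot)$ be $1$-Lipschitz with $|f(\mu,0)|\le1$. Lemma \ref{lem:cone} applies to a fixed multiple of $f(\mu,\cdot)p^\Theta$. If $\cO_\mu=\emptyset$, the closed polyhedral cone $B_\mu C_\mu$ is at positive distance from $r$, so $C_\mu$ contributes an exponentially small amount. Summing over $\mu$ gives, uniformly in $f$,
\begin{equation}\label{eq:sum}
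\epsilon^{m-d}\sum_\mu\int_{C_\mu}f(\mu,\theta)p^\Theta(\theta)K\Big(\frac{G(\theta)-r}{\epsilon}\Big)\dd\theta=Z\int f\dd P_0+O(\epsilon).
\end{equation}
Dividing by the case $f=1$ gives $\int f\dd P_\epsilon-\int f\dd P_0=O(\epsilon)$. Both upper bounds follow by duality.

For the lower bound, use the Lipschitz function $|G(\theta)-r|$, which vanishes on $\cO$. Choose $\mu$ with $\dim\cO_\mu=m$. The substitution in \eqref{eq:scaled} and Fatou's lemma give
\[
\liminf_{\epsilon\to0}\frac1\epsilon\int|G-r|\dd P_\epsilon\ge\frac1Z\int_{T_\mu}|B_\mu v|K(B_\mu v)\dd v\int_{\cO_\mu}p^\Theta\dd\cH^m.
\]
The right side is positive when $m<d$.

(iii) Let $\nu$ be the prior law of $G(\theta)$. For bounded Lipschitz $f$, put $\bar f(y)=\mathbb E[f(\theta)\mid G(\theta)=y]$. Then
\[
\int f\hat p_\epsilon\dd\theta=\frac{\int\bar f(y)K((y-r)/\epsilon)\,\nu(\mathrm dy)}{\int K((y-r)/\epsilon)\,\nu(\mathrm dy)}.
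\]
Since $K$ is radial and decreasing, this is a weighted mean of the $\nu$-averages of $\bar f$ over balls centred at $r$. The denominator has order $\epsilon^{d-m}$ by \eqref{eq:sum}. Radii above any fixed positive number thus have vanishing total weight.

By the Lebesgue--Besicovitch theorem \cite[Section 1.7]{eg}, the ball averages tend to $\bar f(r)$ as the radius tends to zero, for $\nu$-almost every $r$. By (ii), $\int f\dd P_0=\bar f(r)$ almost everywhere. The left side is measurable in $r$, being a pointwise limit of continuous functions. A countable determining class of functions $f$ completes the proof.
\end{proof}

\subsection{Proposition \ref{prop:nonlinear}}\label{apd:nonlinear}

We use three standard facts about semialgebraic sets and maps; see \cite[Chapters 4 and 5]{yc}. First, $\cO$ is an $m$-dimensional $C^2$ submanifold away from a closed semialgebraic subset $\Sigma$ of smaller dimension. Second, a semialgebraic set of dimension $k$, intersected with any ball of radius $\rho$, is covered by $O((\rho/\delta)^k)$ balls of radius $\delta\le\rho$. Third, bounded semialgebraic functions of one variable have one-sided limits, so $G'(\theta;v)$ exists.

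Let $g=fp^\Theta$ with $f$ bounded and continuous. It suffices to prove
\begin{equation}\label{eq:nl}
\epsilon^{m-d}\int g\,K((G-r)/\epsilon)\dd\theta\longrightarrow\int_\cO gW\dd\cH^m.
\end{equation}
For $0<\rho<1$, choose a continuous $\chi$ with values in $[0,1]$ that equals one within distance $\rho$ of $\Sigma$ and zero beyond $2\rho$.

The support of $\chi g$ is covered by $O(\rho^{1-m})$ balls of radius $3\rho$. Its part within distance $\delta$ of $\cO$ has volume $O(\rho\delta^{d-m})$. For $\delta\le\rho$ this follows by covering $\cO$ near each ball, and for $\delta>\rho$ it follows from the total volume of the balls. The error bound and integration over level sets then show that $\chi g$ contributes $O(\rho)$ to the left side of \eqref{eq:nl}, uniformly in $\epsilon$.

For $(1-\chi)g$, the region outside a thin tube about $\cO\setminus\Sigma$ contributes an exponentially small amount. Inside the tube, write $\theta=x+\epsilon v$ with $x\in\cO$ and $v\in Y_x$. The Jacobian divided by $\epsilon^{d-m}$ is bounded and tends to one. The vector $(G(x+\epsilon v)-r)/\epsilon$ has norm at least $\beta|v|$ and tends to $G'(x;v)$. Dominated convergence proves \eqref{eq:nl} for $(1-\chi)g$.

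Finally, on the support of $p^\Theta$, the function $W$ is positive and bounded, $\cO$ has finite $\cH^m$-measure, and $\Sigma$ is $\cH^m$-null. Letting $\rho\to0$ proves \eqref{eq:nl}. \qed

\subsection{Theorem \ref{thm:tabular}}\label{apd:tabular}

Fix a proper policy $\mu_0$. Stationarity gives
\begin{equation}\label{eq:stat}
q^\top B_\mu=0\qquad\text{for every loop $q$ of }\mu.
\end{equation}

\subsubsection{The range of $G$}
We have $G(\theta)\le B_\mu\theta$ for all $\mu$ and $\theta$. By \eqref{eq:stat}, $G(\R^d)\subseteq\cR$.

Let $y\in\Int\cR$. The policy $\mu_0$ is proper in $\cM(y,z)$, and each improper policy there has a loop with negative average reward. Theorem \ref{thm:bt} therefore applies. The BOEs of $\cM(y,z)$ say precisely that $G(\theta)=y$ and that the unobserved coordinates equal $z$. Their unique solution is $(h(y,z),z)$. By continuity, $G(h(y,z),z)=y$ also holds on $\partial\cR$. Hence $G(\R^d)=\cR$.

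Suppose that some loop has $q^\top r\ge0$. Follow it on its own states and follow $\mu_0$ elsewhere. This policy is improper, and the loop is its only non-goal recurrent class. Its expected partial sums of rewards are then bounded below from every state, which violates Assumption \ref{ass:ssp}. That assumption thus implies $r\in\Int\cR$.

\subsubsection{The dimension}
Let $r\in\cR$. For functions $V$ with $V(s^g)=0$, define
\[
\ell_i(V)=V(s_i)-\sum_sp^S(s|s_i,a_i)V(s),\qquad\mathcal V=\{V:\ell_i(V)\ge r_i\text{ for all }i\}.
\]
This polyhedron contains $V_\theta$ for each $\theta\in\cO$. Call $i$ \emph{critical} if $q_i>0$ for some critical loop $q$.

\begin{lemma}\label{lem:tight}
The equality $\ell_i=r_i$ holds throughout $\mathcal V$ if and only if $i$ is critical.
\end{lemma}

\begin{proof}
Every loop satisfies $\sum_jq_j\ell_j=0$. If it is critical, then $\sum_jq_j(\ell_j-r_j)=0$. Each term is non-negative on $\mathcal V$, so each vanishes.

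Conversely, let $\ell_i=r_i$ on $\mathcal V$. Linear programming duality gives $\lambda\ge0$ with
\[
\lambda_i>0,\qquad\sum_j\lambda_j\ell_j=0,\qquad\lambda^\top r=0.
\]
The middle identity says that the flow $\lambda$ is conserved at every non-goal state. Summing over these states shows that no flow enters $s^g$.

Choose one action with positive flow at each state that has one. These states form a closed set under the chosen actions, so there is a loop supported within $\lambda$. Subtracting its largest admissible multiple preserves conservation and shrinks the support. By induction, $\lambda$ is a positive combination of loops. Each has $q^\top r\le0$, and $\lambda^\top r=0$, so all are critical. One of them has $q_i>0$.
\end{proof}

Choose $u_j\in\Gamma_j$, and define $\Psi(\theta)=(z,V_\theta(u_1),\dots,V_\theta(u_c))$ on $\cO$. This map is linear on each $\cO_\mu$. To prove $m=d-n+c$, we show that $\Psi$ is injective and that its image has an interior point.

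Let $\Psi(\theta)=\Psi(\theta')$, and put $D=V_\theta-V_{\theta'}$. By Lemma \ref{lem:tight}, $D$ is harmonic, hence constant, on each critical loop. It therefore vanishes on every $\Gamma_j$. Suppose that $\max D>0$, and let $\mu$ be greedy for $\theta$. At any non-goal state,
\[
D(s)\le\theta_{s,\mu(s)}-\theta'_{s,\mu(s)}.
\]
The right side is zero if $(s,\mu(s))$ is unobserved, and is $\sum_{s'}p^S(s'|s,\mu(s))D(s')$ otherwise. The maximisers of $D$ thus form a closed set on which $\mu$ uses only observed pairs. This set contains a loop $q$ of $\mu$, and $q^\top r=q^\top B_\mu\theta=0$. But $D$ vanishes on critical loops, a contradiction. By symmetry $D=0$, and the BOEs give $\theta=\theta'$.

Next, Lemma \ref{lem:tight} and averaging give $V^\circ\in\mathcal V$ at which all non-critical inequalities are strict. A critical pair based in $\Gamma_j$ has all its successors in $\Gamma_j$. Hence $V=V^\circ+\sum_jt_j\mathbf 1_{\Gamma_j}$ lies in $\mathcal V$ for all sufficiently small $t\in(-1,1)^c$.

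Take any $z$ with $z_{s,a}<V^\circ(s)-1$, and let $\mathcal B$ be the Bellman operator of $\cM(r,z)$ on state values. Then $\mathcal BV\le V$. The iterates $\mathcal B^kV$ decrease, stay in $\mathcal V$, and are bounded below by the value of $\mu_0$ in $\cM(r,z)$. By Lemma \ref{lem:tight}, they do not change on the critical classes. Their limit is a fixed point, whose action values form a point $\theta\in\cO$ with $\Psi(\theta)=(z,(V^\circ(u_j)+t_j)_j)$. These images fill an open set. This proves (i).

\subsubsection{The density}
Let $r\in\Int\cR$. We have already shown that $\cO$ is the graph of $h$. If $\cO_\mu\neq\emptyset$, then \eqref{eq:stat} would make any loop of $\mu$ critical. So $\mu$ is loop-free.

Polyhedra $\cO_\mu$ of dimension below $d-n$, and the relative boundaries of the others, project to null sets of $z$. Consider therefore a relative interior point $x=(h(z),z)$ of a polyhedron $\cO_\mu$ of dimension $d-n$. Put $L=I-P_\mu$ and $J_\mu=\sqrt{\det(B_\mu B_\mu^\top)}$. The affine hull of $\cO_\mu$ is the graph of $z\mapsto L^{-1}(r+E_\mu z)$. By Sylvester's determinant identity, its area element is
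\begin{equation}\label{eq:area}
\dd\cH^{d-n}=\sqrt{\det(I+L^{-1}E_\mu E_\mu^\top L^{-\top})}\dd z=\frac{J_\mu}{\det L}\dd z.
\end{equation}

The map $B_\mu:Y_\mu\to\R^n$ is a bijection with Jacobian $J_\mu$. Hence $w_\mu=\mathbb P(\xi\in B_\mu T_\mu)/J_\mu$. The preimage of $\xi$ in $Y_\mu$ differs from $(L^{-1}\xi,0)$ by an element of $\ker B_\mu$, and the constraints in \eqref{eq:T} vanish on that kernel. Those constraints compare $\mu(s)$ with the other actions that are greedy for $x$.

It follows that $\xi\in B_\mu T_\mu$ exactly when $\mu$ is greedy for $(L^{-1}\xi,0)$ among these actions. This vector is the action-value function of $\mu$ in $\cM(\xi,0)$, and all policies of the restricted problem are proper. The condition therefore says that $\mu$ is optimal in the restricted problem. Thus $w_\mu=\omega(\mu|z)/J_\mu$, and \eqref{eq:area} gives \eqref{eq:chart}.

The restricted problem always has an optimal policy $\mu$. If it has a second one, two coordinates of $(L^{-1}\xi,0)$ belonging to tied actions must agree. The rows of $L^{-1}$ are linearly independent, so this has probability zero unless both actions are unobserved. In that case two coordinates of $z$ agree. Hence $\sum_\mu\omega(\mu|z)=1$ almost everywhere, which proves (ii).

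\subsubsection{Improper policies}
If $r\in\partial\cR$, then $c\ge1$ and $m>d-n$. Any $\mu$ with $\dim\cO_\mu=m$ has $\operatorname{rank}B_\mu<n$. Thus $I-P_\mu$ is singular and $\mu$ has a loop.

Now let $r\in\Int\cR$. By \eqref{eq:sum}, the normalising constant of $\hat p_\epsilon$ has order $\epsilon^n$. If $\mu$ has a loop, then \eqref{eq:stat} gives $|G-r|\ge\Delta$ on $C_\mu$. This proves the upper bound in (iii).

For the lower bound, note that $\Delta=\dist(r,\partial\cR)$, and choose a nearest boundary point $y$. By the boundary case, $y=G(\theta)$ for some $\theta\in C_\mu$, where $\mu$ has a loop. Every neighbourhood of $\theta$ meets $C_\mu$ in a set of positive prior mass. On a small enough neighbourhood, $|G-r|$ exceeds $\Delta$ by as little as we wish. Integrating over it gives the matching bound. \qed

\subsection{Theorem \ref{thm:sampling}}\label{apd:sampling}

By scaling, we take $\sigma=1$.

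\subsubsection{Part (i)}
We use the following result; see \cite[Corollary 1.2]{lv} and \cite[Theorem 1.6]{kv}. Let $\pi\propto e^{-F}$ on $\R^k$, where $F$ is convex and can be evaluated. Suppose we know $x_0,\rho,R$ such that the ball $B(x_0,\rho)$ lies in the sublevel set of $F$ of $\pi$-measure $1/8$, and $\mathbb E_\pi|z-x_0|^2\le R^2$. Then $\pi$ can be sampled to within $\delta'$ in total variation at expected cost $\operatorname{poly}(k,R/\rho,\log(1/\delta'))$.

We verify these conditions for \eqref{eq:F}, with $k=d-n\ge1$. (If $d=n$, step (1) is void.) The matrices $(I-P_\mu)^{-1}E_\mu$ are non-negative with row sums at most one. So each $h_i$ is convex and $1$-Lipschitz, and $F$ is $1$-strongly convex. Solving $\cM(r,z)$ gives $F(z)$ and a subgradient.

The minimiser $z^*$ satisfies $|z^*|^2\le2F(0)\le n\bar h^2$. On the ball of radius $R_0=\sqrt n\,\bar h+1$ about the origin, $F$ has Lipschitz constant at most $L_0=R_0+n(\bar h+R_0)$. Put $t=1/(1250L_0^2)$. The set $\{F\le F(z^*)+t\}$ lies in $B(z^*,\sqrt{2t})$, while $F\le F(z^*)+1$ on $B(z^*,1/L_0)$. Therefore
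\[
\pi\{F\le F(z^*)+t\}\le e\,(L_0\sqrt{2t})^k\le e/25<1/8.
\]
Projected subgradient descent on the ball of radius $R_0-1$ finds $x_0$ with $F(x_0)\le F(z^*)+t/2$ in $O((L_0R_0/t)^2)$ steps. We may then take $\rho=t/(2L_0)$. Strong convexity and integration by parts give
\[
\mathbb E_\pi|z-z^*|^2\le\mathbb E_\pi[\nabla F(z)^\top(z-z^*)]=k,
\]
and also $|x_0-z^*|^2\le t$. We may take $R^2=2k+2$. Step (1) thus has cost $\operatorname{poly}(d,\bar h,\log(1/\delta'))$.

The acceptance probability in step (3) lies in $[1/\Lambda,1]$. Since $|h|^2=|h^+|^2+|h^-|^2$, exact proposals give an accepted pair with density \eqref{eq:chart}. Allow $T=\lceil\Lambda\log(2/\delta)\rceil$ trials, each with $\delta'=\delta/(2T)$. With exact proposals, all trials are rejected with probability at most $\delta/2$. The approximate proposals add at most $\delta/2$ to the error. \qed

\subsubsection{Part (ii)}
There is an $\alpha>0$ such that it is NP-hard to approximate minimum vertex cover within a factor $1+\alpha$ on graphs of maximum degree three \cite{ak}. Take such a graph with $N$ vertices, none isolated, where $N$ is large. Let $\mathcal E$ be its edge set and $\tau\ge N/6$ its minimum cover size. Set
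\[
j=\lceil1/\gamma\rceil,\qquad k=N^{2j},\qquad\eta=N^{1-j},
\]
so that $k\eta^2=N^2$. Construct the following deterministic MDP.
\begin{itemize}
\item Each vertex $u$ is a state with two actions leading to $s^g$. One is observed and pays $-\eta$. The other is unobserved and has value $z_u$.
\item Each edge $uv$ is a state with two observed actions, leading to $u$ and to $v$, with zero reward.
\item Each edge has $k$ further states. Each has one observed action, leading to the edge state, with zero reward.
\end{itemize}
The size is polynomial in $N$, and $\kappa=1$ and $\bar h=0$. We have $n=N+(k+2)|\mathcal E|\in[k,6kN]$. Hence $n\eta^2\le6N^3\le k^{2\gamma}\le n^{2\gamma}$, as required.

The value of $u$ is $V_u=\max(z_u,-\eta)$. By Remark \ref{rem:det}, the posterior of $z$ has density proportional to
\[
\Phi(z)=\prod_ue^{-\deg(u)V_u^2/2}\prod_{uv\in\mathcal E}e^{-k\max(V_u,V_v)^2/2}
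\]
with respect to the standard Gaussian law. Let $\mathbb E$ denote expectation under that law.

Consider the event that $z_u\in[0,k^{-1/2}]$ on a fixed minimum cover and $z_u\in[-1,0]$ elsewhere. On this event $\Phi\ge e^{-9N/4}$. So $\mathbb E\Phi\ge b^Nk^{-\tau/2}$ for an absolute constant $b>0$.

A sampled policy chooses one endpoint of each edge. The chosen endpoints form a vertex cover $X$. For a fixed cover $X_0$, the event $X=X_0$ requires each $u\in X_0$ to attain the maximum on some edge, with distinct edges for distinct vertices. For such $z$ we have $\Phi\le\prod_{u\in X_0}e^{-kV_u^2/2}$. For large $N$,
\[
\mathbb Ee^{-kV_u^2/2}\le e^{-k\eta^2/2}+(1+k)^{-1/2}\le2k^{-1/2}.
\]
By independence, $P_0(X=X_0)\le(2/b)^Nk^{-(|X_0|-\tau)/2}$. Summing over $X_0$ gives
\[
P_0\big(|X|>(1+\alpha)\tau\big)\le(4/b)^Nk^{-\alpha N/12}\longrightarrow0.
\]
A sampler with error $1/2$ would return a cover of size at most $(1+\alpha)\tau$ with probability at least $1/2-o(1)$. This implies $\mathrm{NP}=\mathrm{RP}$. \qed

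\subsubsection{Part (iii)}
We reduce from maximum cut, which is NP-hard \cite{gjs}. Take a graph on $N$ vertices with maximum cut size $\tau$. Put $k=N^2$ and $t=1/d$, where $d=O(N^4)$ is the number of non-goal pairs in the construction below.

A reference state $o$ has one observed action, which leads to $s^g$ and pays $t$. All other observed rewards are zero. Each vertex $u$ is a state with two actions leading to $s^g$, one observed and one unobserved, so $V_u=z_u^+$. For each $u$, add a state with two observed actions, leading to $u$ and to $o$. Almost surely, the sampled policy at these states reveals $X=\{u:z_u>t\}$.

For each ordered pair $(u,v)$ of adjacent vertices, add $k$ copies of two states $s',s''$. Their actions are all observed and have the following next-state distributions:
\[
\begin{array}{c|cc}
&\text{stay}&\text{leave}\\\hline
s'&\frac12\delta_{s''}+\frac12\delta_u&\delta_o\\[2pt]
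s''&\frac12\delta_{s'}+\frac12\delta_o&\frac13\delta_u+\frac23\delta_v
\end{array}
\]
Every policy is proper, $h\ge0$ and $\bar h\le t$.

Staying at both states gives them the values $(2V_u+t)/3$ and $(V_u+2t)/3$. Leaving gives $t$ and $(V_u+2V_v)/3$. So staying at both is optimal exactly when $V_u\ge t\ge V_v$, and it is the unique optimum when both inequalities are strict. Equality has probability zero.

The matrix $I-P_\mu$ is block triangular. A copy contributes $3/4$ to its determinant if both of its states stay, and every other block contributes one. Each edge cut by $X$ activates the $k$ copies of exactly one ordered pair. By \eqref{eq:chart}, the density of $z$ is proportional to
\[
(4/3)^{k\operatorname{cut}(X)}\exp\big(-(|z|^2+|h(z)|^2)/2\big).
\]

Fix a maximum cut, and take $z_u\in(t,2t)$ on one side and $z_u\in(0,t)$ on the other. All coordinates of $\theta$ then lie in $[0,2t]$. This box has unnormalised mass at least $e^{-2}t^N(4/3)^{k\tau}$. All smaller cuts together have mass at most $(2\pi)^{N/2}(4/3)^{k(\tau-1)}$. Hence
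\[
P_0\big(\operatorname{cut}(X)<\tau\big)\le e^2\big(d\sqrt{2\pi}\big)^N(3/4)^{N^2}\longrightarrow0.
\]
A sampler with error $1/2$ would find a maximum cut with probability at least $1/2-o(1)$. Again this implies $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
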